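\documentclass[final,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\begin{frontmatter}
\title{Minimal time of the pointwise controllability for B-spline Galerkin approximations of weakly degenerate singular operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We consider the equation $u_t-(x^\alpha u_x)_x-\mu x^{\alpha-2}u=\delta_b h(t)$ on $(0,1)$, with Dirichlet conditions, $0\le\alpha<1$ and $\mu\le(1-\alpha)^2/4$. It is discretized in space by the Galerkin method, with B-splines of any fixed degree and smoothness on $n$ equal cells. For $s$ in an explicit range $(0,s_0]$, we compute the minimal time in which controls bounded independently of $n$ reduce the state to size $n^{-s}$. Below the Hardy constant, this is the minimal time of the equation. At the Hardy constant a second time appears, in which the small divisors enter through their inverses instead of their logarithms. In that case, the points $b$ where the equation is null controllable in every time, while the scheme is uniformly controllable in no time, form a set of Hausdorff dimension $2/3$. For $C^0$ splines we also treat exact null controllability. We estimate its cost in terms of the discrete eigenfunctions, with constants independent of the knots and of the degrees. On uniform meshes with fixed degree, it holds uniformly in every time for all $b$ outside a set of dimension $0$ below the Hardy constant, and $2/3$ at it.
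\end{abstract}
\end{frontmatter}

\section{Introduction}\label{intro}
This work deals with the numerical approximation of a pointwise control problem for a parabolic equation which degenerates and has a singular potential at $x=0$. Throughout the paper,
\begin{equation}\label{WD}
\alpha\in[0,1)\quad\text{and}\quad \mu\le\mu(\alpha):=(1-\alpha)^2/4.
\end{equation}
With $q(x)=-\mu x^{\alpha-2}$ and $Lu=-(x^\alpha u_x)_x+qu$, the problem reads
\begin{equation}\label{problem}
\left\{\begin{array}{ll}
u_t+Lu=\delta_b\,h(t), & (t,x)\in(0,T)\times(0,1),\\
u(t,0)=u(t,1)=0, & t\in(0,T),\\
u(0,x)=u_0(x), & x\in(0,1),
\end{array}\right.
\end{equation}
where $b\in(0,1)$, $u_0\in L^2(0,1)$ and $h\in L^2(0,T)$. Its null controllability requires a minimal time, which depends on arithmetic properties of $b$. Our aim is to decide whether a spline discretization has the same minimal time.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2$, and $a(u,v)=\int_0^1(x^\alpha u'v'+quv)\,dx$. For a finite dimensional space $S\subset H^1_0(0,1)$, the Galerkin scheme consists in finding $u_S(t)\in S$ such that
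\begin{equation}\label{scheme}
(\partial_tu_S,v)+a(u_S,v)=h(t)v(b),\qquad (u_S(0),v)=(u_0,v),\qquad\forall v\in S.
\end{equation}
Let $A_S$ be the operator on $S$ defined by $(A_Su,v)=a(u,v)$. Its eigenvalues are $\lambda_1^S\le\lambda_2^S\le\cdots$, with real orthonormal eigenfunctions $\Phi_k^S$.

Fix integers $p\ge1$ and $0\le r<p$. We denote by $S_n$ the space of splines of degree $p$ and class $C^r$, with breakpoints $i/n$, which vanish at $0$ and $1$. For $S=S_n$ we write $u_n$, $A_n$, $\lambda_k^n$, $\Phi_k^n$.

\begin{definition}[Uniform approximate controllability]\label{defac}
Let $0<s<\infty$. The scheme is uniformly controllable with rate $s$ at time $T$ if there are $C$ and $n_0$ such that, for all $n\ge n_0$ and $u_0\in L^2(0,1)$, some control satisfies
\[
\|h\|_{L^2(0,T)}\le C\|u_0\|\quad\text{and}\quad\|u_n(T)\|\le Cn^{-s}\|u_0\|.
\]
The infimum of such times is denoted by $T_s(b)\in[0,+\infty]$.
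\end{definition}

\begin{definition}[Uniform null controllability]
The scheme is uniformly null controllable at time $T$ if the same holds with $u_n(T)=0$. We regard this as the case $s=\infty$, with $n^{-\infty}=0$, and denote the minimal time by $T_\infty(b)$.
\end{definition}

Both properties persist when $T$ increases, and $T_s(b)$ is nondecreasing in $s$. For $w\in S$ we have
\[
(u_S(T),w)=(u_0,e^{-TA_S}w)+\int_0^Th(t)\,(e^{-(T-t)A_S}w)(b)\,dt.
\]
This identity and the Hahn--Banach theorem give the usual dual formulation (see \cite{Boyer}).

\begin{proposition}\label{duality}
Let $0<s\le\infty$. The scheme is uniformly controllable with rate $s$ at time $T$ if and only if, for some $C$ and all large $n$,
\begin{equation}\label{obs}
\|e^{-TA_n}w\|\le C\Big(\|(e^{-tA_n}w)(b)\|_{L^2(0,T)}+n^{-s}\|w\|\Big),\qquad\forall w\in S_n.
\end{equation}
\end{proposition}

\subsection{Background and motivations}
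Set $\kappa=1-\alpha/2$ and $\nu=\kappa^{-1}\sqrt{\mu(\alpha)-\mu}$, and let $j_1<j_2<\cdots$ be the positive zeros of the Bessel function $J_\nu$. The eigenvalues and normalized eigenfunctions of $L$ are (see \cite{BHV})
\begin{equation}\label{spectrum}
\lambda_k=\kappa^2j_k^2,\qquad \Phi_k(x)=\frac{\sqrt{2\kappa}}{|J_\nu'(j_k)|}\,x^{\frac{1-\alpha}2}J_\nu(j_kx^\kappa).
\end{equation}
None of them vanishes at $b$ exactly when
\begin{equation}\label{H}
b\notin\mathcal P:=\big\{(j_l/j_k)^{1/\kappa}:\ 1\le l<k\big\}.\tag{H}
\end{equation}
Under this condition, Eddargani and Sbai \cite{ES} proved that \eqref{problem} is null controllable for $T>T_0(b)$ and is not for $T<T_0(b)$, where
\begin{equation}\label{T0}
T_0(b)=\limsup_{k\to\infty}\frac{-\log|\Phi_k(b)|}{\lambda_k}.
\end{equation}
The case $\alpha=\mu=0$ is due to Dolecki \cite{Dol}, and the case $\mu=0$ to Allal and Salhi \cite{AS}. The paper \cite{ES} also reports simulations by collocation with quadratic and cubic B-splines, all at the critical value $\mu=\mu(\alpha)$, and finds them in agreement with the theory. It does not analyze the behaviour of the controls under mesh refinement.

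For boundary or distributed controls, this behaviour has been studied at length. L\'opez and Zuazua \cite{LZ} proved uniform null controllability for the one-dimensional heat equation discretized by finite differences on uniform grids. For more general schemes one usually allows a terminal error which vanishes with the mesh size, as in Definition \ref{defac}; see \cite{LT,BHL,Boyer} and the recent work \cite{LW}. Allonsius, Boyer and Morancey \cite{ABM} adapted the moment method of \cite{FR} to finite differences with variable coefficients. At the critical constant, finite elements are known to converge slowly: the discrete Hardy constant converges at a logarithmic rate \cite{DP}. We know of no earlier computation of the minimal time of a pointwise controlled scheme.

\subsection{Main results}
Put $\theta=b^\kappa$. For large $k$, let $\eta_k=\min\{\theta j_k-j_l:\ j_l\le\theta j_k\}$ be the distance from $\theta j_k$ to the nearest Bessel zero on its left. Under \eqref{H} we introduce
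\begin{equation}\label{Tsharp}
T^\sharp(b)=c_b\,\limsup_{k\to\infty}\frac1{\lambda_k\eta_k},\qquad c_b=\frac{\pi(1-\theta)}{2-\alpha}.
\end{equation}
When $\eta_k$ is small, it is comparable to $|\Phi_k(b)|$. Thus \eqref{Tsharp} involves the inverse of the small divisor, whereas \eqref{T0} involves its logarithm. Finally, let
\[
s_0=\min\big\{1,\,2\sqrt{\mu(\alpha)-\mu}\big\}\ \text{ if }\mu<\mu(\alpha),\qquad s_0=1\ \text{ if }\mu=\mu(\alpha).
\]

\begin{theorem}\label{main1}
Assume \eqref{WD} and \eqref{H}. For every degree $p$ and smoothness $r$, the scheme on uniform meshes has the following minimal times.
\begin{enumerate}[label=(\roman*)]
\item If $\mu<\mu(\alpha)$, then
\[
T_s(b)=T_0(b)\qquad\text{for }0<s\le s_0.
\]
For $s_0<s<\infty$, one has $T_0(b)\le T_s(b)\le (s/s_0)\,T_0(b)$.
\item If $\mu=\mu(\alpha)$, then
\[
T_s(b)=\max\{T_0(b),\,s\,T^\sharp(b)\}\qquad\text{for }0<s\le1.
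\]
For $1<s<\infty$, one has $\max\{T_0(b),T^\sharp(b)\}\le T_s(b)\le\max\{T_0(b),sT^\sharp(b)\}$.
\end{enumerate}
\end{theorem}

The mechanism behind (ii) is that the zeros of $\Phi_k^n$ approach those of $\Phi_k$ from the right, at distance of order $1/\log n$. A point $b$ lying slightly to the right of a zero of $\Phi_k$ is therefore almost a zero of $\Phi_k^n$ for some extremely fine mesh, with $\log n\approx c_b/\eta_k$.

Exact null controllability involves the whole discrete spectrum, including the modes which approximate nothing. We treat it for \emph{continuous spline spaces}. Such a space is given by knots $0=x_0<\dots<x_N=1$ and degrees $p_i\ge1$. It consists of all continuous functions which vanish at $0$ and $1$ and are polynomials of degree at most $p_i$ on $I_i=[x_{i-1},x_i]$. Let $\mathcal K_S(T,b)\le+\infty$ be the least constant such that every $u_0$ can be steered to $u_S(T)=0$ with $\|h\|_{L^2(0,T)}\le\mathcal K_S(T,b)\|u_0\|$.

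\begin{theorem}\label{main2}
Assume \eqref{WD} and let $0<\varepsilon<T$. There is $C=C(\alpha,\mu,\varepsilon)$ such that, for every continuous spline space $S\ne\{0\}$ and every $b\in(0,1)$, the eigenvalues of $A_S$ are simple and
\[
\max_k\frac{e^{-\lambda_k^ST}}{|\Phi_k^S(b)|}\le\mathcal K_S(T,b)\le C\max_k\frac{e^{-\lambda_k^S(T-\varepsilon)}}{|\Phi_k^S(b)|}.
\]
\end{theorem}

The points where the equation has a positive minimal time form a set of Hausdorff dimension zero (Proposition \ref{dimension}). For the scheme, the dimension jumps at the Hardy constant.

\begin{theorem}\label{main3}
Assume \eqref{WD} and consider the scheme on uniform meshes. Suppose either that $0<s<\infty$, or that $s=\infty$ and $r=0$. Then
\[
\dim_H\{b\in(0,1):\ T_s(b)>0\}=\begin{cases}0&\text{if }\mu<\mu(\alpha),\\ 2/3&\text{if }\mu=\mu(\alpha).\end{cases}
\]
Moreover, if $\mu=\mu(\alpha)$, there is a set of points $b\notin\mathcal P$ of dimension $2/3$ on which $T_0(b)=0$, while $T_s(b)=+\infty$ for all $p$, all $r$ and all $s\in(0,\infty]$.
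\end{theorem}

\begin{remark}
These results concern the Galerkin scheme, continuous in time, and not the collocation scheme of \cite{ES}. For $r\ge1$ and $s=\infty$ we obtain only the lower bound $T_\infty\ge T_{s_0}$. We do not evaluate $T_0$ or $T^\sharp$ at the point $b=1/2$ used in \cite{ES}, which is an arithmetic question on Bessel zeros.
\end{remark}

We shall use the following uniform version of the moment method, proved in \ref{appB}. Note that $\lambda_k\ge ck^2$ and $\lambda_1>1.4$, since $\kappa>1/2$ and $j_1>2.4$. Also $\lambda_k^S\ge\lambda_k$, by the min-max principle.

\begin{lemma}\label{biorth}
Let $\Lambda_1<\dots<\Lambda_K$ satisfy, for every $k$,
\begin{equation}\label{gap}
\Lambda_k\ge\lambda_k,\qquad\prod_{j\ne k}\min\{1,|\Lambda_j-\Lambda_k|\}\ge\exp\big(-C_0\sqrt{\Lambda_k}\log\Lambda_k\big).
\end{equation}
For each $\varepsilon>0$ there is $C=C(\alpha,\mu,C_0,\varepsilon)$ such that every $f(t)=\sum_jf_je^{-\Lambda_jt}$ satisfies
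\[
|f_k|\le Ce^{2\varepsilon\Lambda_k}\|f\|_{L^2(\varepsilon/2,\varepsilon)},\qquad 1\le k\le K.
\]
\end{lemma}

\section{Functional setting and spectral properties}\label{spectral}
In this section and the next, constants may depend on $\alpha,\mu,p,r,b$ and on fixed rates and times, but not on $k$ or $n$. We write $X\asymp Y$ when $C^{-1}Y\le X\le CY$.

\subsection{Functional framework}
Let $\beta=2\kappa\nu$ and $\sigma=(1-\alpha+\beta)/2$, so that $Lx^\sigma=0$. For $u,v\in H^1(0,1)$ with $u(0)=v(0)=v(1)=0$, an integration by parts gives
\begin{equation}\label{ground}
a(u,v)=\int_0^1x^{1+\beta}(x^{-\sigma}u)'(x^{-\sigma}v)'\,dx .
\end{equation}
We take \eqref{ground} as the definition of $a$ whenever the integral converges. The energy space $V$ of \eqref{problem} is the completion of $C_c^\infty(0,1)$ for $\|u\|_V^2=a(u,u)$; see \cite{VZ,Van}. Truncating $x^{-\sigma}u$ and using a logarithmic cut-off at $0$, one sees that $V$ consists of the $u\in H^1_{\rm loc}(0,1]$ with $u(1)=0$ and $a(u,u)<\infty$.

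Define
\[
g(y)=y^\sigma\int_y^1t^{-1-\beta}dt,\qquad G_y(x)=G(x,y)=\min(x,y)^\sigma\,g(\max(x,y)).
\]
By \eqref{ground}, $a(u,G_y)=u(y)$ for $u\in V$. Hence $G$ is the Green function of $L$, and $\|G_y\|_V^2=y^\sigma g(y)$ is bounded. In particular $G$ is bounded and
\begin{equation}\label{sup}
|u(y)|\le\big(y^\sigma g(y)\big)^{1/2}\|u\|_V\le C\|u\|_V.
\end{equation}
In the critical case $\mu=\mu(\alpha)$ we have $\beta=0$, $\sigma=(1-\alpha)/2$ and $g(y)=y^\sigma\log(1/y)$.

\subsection{Spectral analysis of $L$}
Write $J_\nu=M\sin\phi$ and $Y_\nu=-M\cos\phi$, with $M>0$ and $\phi(0^+)=0$. It is classical that $M$ is strictly decreasing and that (see \cite[\S\S7.21, 13.73]{Watson})
\begin{equation}\label{phase}
\phi'(t)=\frac2{\pi tM(t)^2},\qquad\lim_{t\to\infty}\phi'(t)=1,\qquad\phi(j_k)=k\pi .
\end{equation}
Let $\xi_k\in[0,\pi)$ be the remainder of $\phi(\theta j_k)$ modulo $\pi$. Then \eqref{spectrum} and \eqref{phase} give
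\begin{equation}\label{xi}
|\Phi_k(b)|\asymp\sin\xi_k,\qquad \xi_k=(1+o(1))\,\eta_k\quad(k\to\infty).
\end{equation}
Condition \eqref{H} means that $\xi_k\neq0$ for all $k$.

\subsection{Spectral analysis of $A_n$}
Let $G_n(x,y)=\sum_k\Phi_k^n(x)\Phi_k^n(y)/\lambda_k^n$ be the Green function of the scheme. In the critical case it differs from $G$, to leading order, by a kernel of rank one and size $1/\log n$. A small hole in a planar domain has the same effect, and the next lemma is modelled on Ozawa's approach to that problem \cite{Ozawa}. It is proved in \ref{appA}.

\begin{lemma}\label{green}
There are numbers $\gamma_n\ge0$ such that $R_n(x,y)=G_n(x,y)-G(x,y)+\gamma_ng(x)g(y)$ satisfies, for every $0<s<s_0$,
\begin{equation}\label{Rn}
\|R_n\|_{L^2((0,1)^2)}\le Cn^{-s/2},\qquad|R_n(x,y)|\le Cn^{-s}m(x)m(y),
\end{equation}
where $m(x)=x^{-(1+\alpha)/2}\log^2(e/x)\in L^1(0,1)$. If $\mu<\mu(\alpha)$, then $\gamma_n=0$. If $\mu=\mu(\alpha)$, then
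\begin{equation}\label{gamma}
\lim_{n\to\infty}\gamma_n\log n=1,\qquad\gamma_{n+1}\ge\gamma_n-C/n .
\end{equation}
\end{lemma}

\begin{proposition}\label{low}
Let $b\in(0,1)$. There are numbers $\delta_{k,n}\ge0$, defined for large $n$ and $1\le k\le\log n$, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item $\max_{k\le\log n}\big|\sqrt{\lambda_k^n}-\sqrt{\lambda_k}\big|\to0$ as $n\to\infty$.
\item For every $0<s<s_0$,
\[
C^{-1}|\sin(\xi_k-\delta_{k,n})|-Cn^{-s}\le|\Phi_k^n(b)|\le C|\sin(\xi_k-\delta_{k,n})|+Cn^{-s}.
\]
\item If $\mu<\mu(\alpha)$, then $\delta_{k,n}=0$. If $\mu=\mu(\alpha)$, then
\[
\delta_{k,n}\asymp\frac1{\log n},\qquad\delta_{k,n+1}\ge\delta_{k,n}-\frac Cn,\qquad\lim_{k\to\infty}\ \sup_{n\ge e^k}|\delta_{k,n}\log n-c_b|=0 .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\mathcal G$ and $\widetilde{\mathcal G}$ be the operators with kernels $G$ and $G-\gamma_n\,g\otimes g$. Denote the positive eigenvalues of $\widetilde{\mathcal G}$ by $1/\tilde\lambda_1\ge1/\tilde\lambda_2\ge\cdots$, and its normalized eigenfunctions by $\widetilde\Phi_k$. If $\mu<\mu(\alpha)$, these are $1/\lambda_k$ and $\Phi_k$, and we go directly to Step 2.

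\smallskip\noindent\textbf{Step 1: the spectrum of $\widetilde{\mathcal G}$ in the critical case.}
Write $\gamma=\gamma_n$. For $\lambda=\kappa^2\rho^2$, the solutions of $Lu=\lambda u$ with $u(1)=0$ are the multiples of
\[
Z(x)=x^\sigma M(\rho x^\kappa)\sin\big(\phi(\rho x^\kappa)-\phi(\rho)\big)
=x^\sigma\big[\cos\phi(\rho)\,J_0(\rho x^\kappa)+\sin\phi(\rho)\,Y_0(\rho x^\kappa)\big].
\]
As $x\to0$, we have $x^{-\sigma}Z=Z_0+Z_1\log(1/x)+o(1)$, where
\[
Z_0=\cos\phi(\rho)+\frac2\pi\Big(\log\frac\rho2+\gamma_E\Big)\sin\phi(\rho),\qquad Z_1=-\frac{2\kappa}\pi\sin\phi(\rho),
\]
and $\gamma_E$ is Euler's constant. The function $Z-\lambda\mathcal GZ$ solves $Lu=0$ and vanishes at $1$, so it is a multiple of $g$. By dominated convergence, $x^{-\sigma}\mathcal GZ(x)\to(Z,g)$ as $x\to0$. Hence $Z=\lambda\mathcal GZ+Z_1g$ and $Z_0=\lambda(Z,g)$.

An eigenfunction of $\widetilde{\mathcal G}$ for the eigenvalue $1/\lambda$ must be a multiple of $Z$. So $1/\lambda$ is an eigenvalue, necessarily simple, if and only if $Z_1=-\gamma Z_0$, that is,
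\begin{equation}\label{secular}
\cot\phi(\rho)=\frac2\pi\Big(\frac\kappa\gamma-\log\frac\rho2-\gamma_E\Big).
\end{equation}
There is no root $\rho<j_1$, because $\widetilde{\mathcal G}\le\mathcal G$.

Let $n$ be large, $0<\gamma\le2/\log n$ and $j_1\le\rho\le10\log n$. The right side of \eqref{secular} is then $(1+o(1))2\kappa/(\pi\gamma)$. At a root, the $\rho$-derivative of the left side minus the right side equals $-\phi'(1+\cot^2\phi)+2/(\pi\rho)$, which is negative and of order $\gamma^{-2}$. Hence, for $k\le2\log n$, there is exactly one root $\rho_k$ in $(j_k,j_{k+1})$, and $\tilde\lambda_k=\kappa^2\rho_k^2$. Moreover
\begin{equation}\label{rho}
\int_{j_k}^{\rho_k}\phi'(t)\,dt=(1+o(1))\frac{\pi\gamma}{2\kappa},\qquad0<\frac{d\rho_k}{d\gamma}\le C,
\end{equation}
uniformly in $k$ as $n\to\infty$.

The substitution $t=\rho x^\kappa$ and \eqref{phase} show that $\|Z\|^2\asymp1/\rho\asymp M(\theta\rho)^2$. Therefore
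\begin{equation}\label{model}
|\widetilde\Phi_k(b)|\asymp|\sin(\xi_k-\delta_{k,n})|,\qquad
\delta_{k,n}:=\int_{j_k}^{\rho_k}\big(\phi'(t)-\theta\phi'(\theta t)\big)\,dt .
\end{equation}
The last integrand equals $\phi'(t)\,(1-M(t)^2/M(\theta t)^2)$. Its second factor is positive and tends to $1-\theta$ at infinity. Now (c) follows from \eqref{rho} and \eqref{gamma}.

\smallskip\noindent\textbf{Step 2: comparison with the scheme.}
Let $k\le\log n$ and $s<s_0$. We write $O^*$ for a bound up to a fixed power of $\log n$. The min-max principle and the first estimate in \eqref{Rn} give $\lambda_k^n=\tilde\lambda_k+O^*(n^{-s/2})$, which proves (a). It also follows that $1/\lambda_k^n$ is at distance at least $c\log^{-3}n$ from every point of the spectrum of $\widetilde{\mathcal G}$ other than $1/\tilde\lambda_k$.

Put $\lambda=\lambda_k^n$, $\Phi=\Phi_k^n$ and $\Psi=\lambda\widetilde{\mathcal G}\Phi$. By \eqref{sup}, and since the kernel of $\widetilde{\mathcal G}$ is bounded, $\Phi$ and $\Psi$ are $O^*(1)$ in $L^\infty$. We have $\Phi-\Psi=\lambda\int R_n(\cdot,y)\Phi(y)\,dy$, so the second estimate in \eqref{Rn} gives
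\[
\|\Phi-\Psi\|_{L^1}+|\Phi(b)-\Psi(b)|=O^*(n^{-s}).
\]
Consequently $\|\Psi\|^2=1+O^*(n^{-s})$, and $\Psi-\lambda\widetilde{\mathcal G}\Psi=\lambda\widetilde{\mathcal G}(\Phi-\Psi)$ is $O^*(n^{-s})$ in $L^\infty$. By the spectral theorem, $\lambda=\tilde\lambda_k+O^*(n^{-s})$ and $\Psi=\pm\widetilde\Phi_k+O^*(n^{-s})$ in $L^2$. Thus
\[
\Phi(b)=\lambda(\widetilde{\mathcal G}\Psi)(b)+O^*(n^{-s})=\pm\widetilde\Phi_k(b)+O^*(n^{-s}).
\]
As $s<s_0$ is arbitrary, the logarithms can be absorbed. Then (b) follows from \eqref{xi} or \eqref{model}.
\end{proof}

\section{Pointwise approximate controllability of the scheme}\label{PAC}
This section proves Theorem \ref{main1}. Part \ref{negative} gives the lower bounds and part \ref{positive} the upper bounds. We fix $0<s<\infty$.

\subsection{Negative result}\label{negative}
Suppose that \eqref{obs} holds at time $T$. The choice $w=\Phi_k^n$ gives
\begin{equation}\label{onemode}
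e^{-\lambda_k^nT}\le C\big(|\Phi_k^n(b)|+n^{-s}\big).
\end{equation}
Let $n\to\infty$ with $k$ fixed. Proposition \ref{low} and \eqref{xi} yield $e^{-\lambda_kT}\le C|\Phi_k(b)|$ for all $k$. Hence $T_s(b)=+\infty$ if $b\in\mathcal P$, and $T_s(b)\ge T_0(b)$ otherwise.

Now assume \eqref{H}, $\mu=\mu(\alpha)$ and $T^\sharp(b)>0$. By monotonicity in $s$, it suffices to prove $T\ge sT^\sharp(b)$ when $s<1$. Take $0<\tau<\tau'<T^\sharp(b)$. By \eqref{xi}, there are infinitely many $k$ with
\[
0<\xi_k\le\frac{c_b}{\tau'\lambda_k}.
\]
For such a $k$, put $N_k=\lceil e^{\tau\lambda_k}\rceil$. If $k$ is large, then $k\le\log N_k$, and Proposition \ref{low}(c) gives $\delta_{k,N_k}>\xi_k$. Since $\delta_{k,n}\to0$ as $n\to\infty$, there is a first $n>N_k$ with $\delta_{k,n}\le\xi_k$. For this $n$,
\[
0\le\xi_k-\delta_{k,n}\le\delta_{k,n-1}-\delta_{k,n}\le C/n .
\]
Proposition \ref{low}(b) gives $|\Phi_k^n(b)|\le Cn^{-s}$, and \eqref{onemode} becomes
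\[
e^{-\lambda_k^nT}\le Cn^{-s}\le Ce^{-s\tau\lambda_k}.
\]
By Proposition \ref{low}(a), $\lambda_k^n/\lambda_k\to1$ along this sequence. Hence $T\ge s\tau$, and we let $\tau\to T^\sharp(b)$.

\subsection{Positive result}\label{positive}
Assume \eqref{H}. Let $\overline T_s=\max\{1,s/s_0\}\,T_0(b)$ if $\mu<\mu(\alpha)$, and $\overline T_s=\max\{T_0(b),sT^\sharp(b)\}$ if $\mu=\mu(\alpha)$. We must show that $T_s(b)\le\overline T_s$, and we may assume $\overline T_s<\infty$.

\begin{lemma}\label{star}
If $T'>\overline T_s$, then for all large $n$ and all $k\le\log n$,
\begin{equation}\label{stareq}
e^{-\lambda_k^nT'}\le C\big(|\Phi_k^n(b)|+n^{-s}\big).
\end{equation}
\end{lemma}

\begin{proof}
Since $\lambda_k^n\ge\lambda_k$, it is enough to bound $e^{-\lambda_kT'}$. By \eqref{H}, \eqref{T0} and \eqref{xi}, for every $T''>T_0(b)$,
\begin{equation}\label{sinlow}
\sin\xi_k\ge ce^{-\lambda_kT''},\qquad\forall k\ge1.
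\end{equation}

Let $\mu<\mu(\alpha)$. Choose $s'<s_0$ and $T''>T_0(b)$ with $\max\{1,s/s'\}T''\le T'$. By Proposition \ref{low}(b), either $|\Phi_k^n(b)|\ge c\sin\xi_k$ or $n^{-s'}\ge c\sin\xi_k$. In both cases \eqref{stareq} follows from \eqref{sinlow}.

Let $\mu=\mu(\alpha)$. Choose $\varepsilon\in(0,1)$ with $s(1+\varepsilon)^2(T^\sharp(b)+\varepsilon)\le T'$. For each fixed $k$, $|\Phi_k^n(b)|$ stays away from zero as $n\to\infty$. We may therefore assume $k$ so large that
\[
\delta_{k,n}\log n\le(1+\varepsilon)c_b,\qquad c_b/\xi_k\le(T^\sharp(b)+\varepsilon)\lambda_k .
\]
If $\xi_k\le(1+\varepsilon)\delta_{k,n}$, then $s\log n\le s(1+\varepsilon)^2c_b/\xi_k\le\lambda_kT'$, and \eqref{stareq} holds. Otherwise $\xi_k-\delta_{k,n}$ lies in $(\varepsilon\delta_{k,n},\pi-\delta_{k,n})$, so that
\[
|\sin(\xi_k-\delta_{k,n})|\ge c\,(\sin\xi_k+\delta_{k,n}).
\]
Since $\delta_{k,n}\asymp1/\log n$ dominates the error term in Proposition \ref{low}(b), we get $|\Phi_k^n(b)|\ge c\sin\xi_k$ for large $n$. We conclude by \eqref{sinlow} with $T''=T'$.
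\end{proof}

Let $T>\overline T_s$, and choose $T'>\overline T_s$ and $\varepsilon>0$ with $T'+3\varepsilon\le T$. For $w=\sum_kw_k\Phi_k^n$, denote by $\mathcal O$ the quantity in parentheses in \eqref{obs}.

Let $w^{\rm high}$ be the part of $w$ with $k>\log n$. The corresponding eigenvalues exceed $c\log^2n$, so
\begin{equation}\label{high}
\|e^{-tA_n}w^{\rm high}\|_V\le Cn^{-s}\|w\|\qquad\text{for }t\ge\varepsilon/2 .
\end{equation}
By Proposition \ref{low}(a), the eigenvalues $(\lambda_k^n)_{k\le\log n}$ are uniformly separated, so they satisfy \eqref{gap}. Lemma \ref{biorth}, \eqref{high} and \eqref{sup} give
\[
|w_k\Phi_k^n(b)|\le Ce^{2\varepsilon\lambda_k^n}\,\mathcal O,\qquad k\le\log n .
\]
Also $n^{-s}|w_k|\le\mathcal O$. Lemma \ref{star} then yields $|w_k|e^{-\lambda_k^nT}\le Ce^{-\varepsilon\lambda_k}\mathcal O$ for $k\le\log n$. Summing over $k$ and using \eqref{high} at $t=T$, we obtain \eqref{obs}. Theorem \ref{main1} is proved. \qed

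\section{Pointwise null controllability for continuous splines}\label{PNC}
We first estimate the whole discrete spectrum, without comparing it with the continuous one. Theorems \ref{main2} and \ref{main3} are deduced afterwards.

\subsection{Spectral estimates for arbitrary knots and degrees}
Let $S$ be a continuous spline space and $\lambda$ an eigenvalue of $A_S$. In this part, constants depend only on $\alpha$ and $\mu$. Since $\lambda>1.4$, they can be absorbed in powers $\lambda^C$. The letter $\mathcal E$ stands for $\exp(C\sqrt\lambda\log\lambda)$, where $C$ may change from line to line.

For a union $J$ of consecutive cells, let $S(J)$ be the space of continuous functions on $J$ which have degree at most $p_i$ on each $I_i\subset J$, and vanish at $0$ if $0\in J$. For $z\in\mathbb C$ define the bilinear form
\[
B_J^z(u,v)=\int_J\big(x^\alpha u'v'+(q-z)uv\big)\,dx .
\]
Testing with functions supported in one or two cells shows that an eigenfunction $\Phi$ has \emph{fluxes} $F_1,\dots,F_N$ such that, with $F_0=0$,
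\begin{equation}\label{flux}
B^\lambda_{I_i}(\Phi,v)=F_iv(x_i)-F_{i-1}v(x_{i-1}),\qquad\forall v\in S(I_i).
\end{equation}
Define $x_*$ by $\lambda x_*^{2-\alpha}=|\mu|$ if $\mu<0$, and by $\lambda x_*^{2-\alpha}=1/4$ if $\mu\ge0$. Then $\lambda^{-C}\le x_*<1$, and $|q|\le\lambda$ on $[x_*,1]$. Let $i_*$ be the index with $x_{i_*-1}\le x_*<x_{i_*}$, and put $J_*=[0,x_{i_*}]$.

\begin{proposition}\label{all}
Every eigenvalue $\lambda=\lambda_k^S$ is simple, and
\begin{equation}\label{alleq}
\prod_{j\ne k}\min\{1,|\lambda_j^S-\lambda|\}\ge\mathcal E^{-1},\qquad|\Phi_k^S(x_i)|+|F_i|\ge\mathcal E^{-1}\quad\text{whenever }x_i>x_* .
\end{equation}
\end{proposition}

The proof relies on the fact that Rellich's multiplier $(x-x_0)u'$ preserves the degree of a polynomial. This fact was used in \cite{SW} for spectral approximations of the Helmholtz equation.

\begin{lemma}\label{cell}
Let $J$ be either $J_*$ or a cell $I_i$ with $i>i_*$, and let $I=[x_-,x_+]$ be its last cell. Suppose that $u\in S(J)$ satisfies
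\[
B_J^\lambda(u,v)=Fv(x_+)+\int_Jfv\,dx
\]
for all $v\in S(J)$ vanishing at the left end of $J$. Put $X=|u(x_+)|+|F|+\|f\|_{L^2(J)}$. Then $\|u\|_{L^2(J)}\le\lambda^CX$. If $J=I_i$ with $i>i_*$, then also $|u(x_-)|\le\lambda^CX$.
\end{lemma}

\begin{proof}
We may assume that all data are real. Put $\ell=x_+-x_-$ and recall that $x_+\ge\lambda^{-C}$. For a polynomial $w$ and $y\in\{x_-,x_+\}$, integration by parts gives
\begin{equation}\label{rellich}
\begin{split}
2B_I^\lambda\big(w,(x-y)w'\big)={}&\int_I\big(x^\alpha-\alpha(x-y)x^{\alpha-1}\big)w'^2\,dx+\int_I\big(\lambda-q-(x-y)q'\big)w^2\,dx\\
&+\Big[(x-y)\big(x^\alpha w'^2+(q-\lambda)w^2\big)\Big]_{x_-}^{x_+}.
\end{split}
\end{equation}
When $x_-=0$, we use this only with $y=0=w(0)$ or with $w(0)=w'(0)=0$. The integrals then converge and there is no boundary term at $0$.

\smallskip\noindent\textbf{Case $\mu<0$.}
Here $q\ge0$ and $q'\le0$. If $J=I_i$, then $q\le\lambda$ on $J$, and we take $v=2(x-x_-)u'$. If $J=J_*$, then $q\ge\lambda$ on $J\setminus I$, and we take $v=u+2(x-x_-)u'\mathbf 1_I$; the terms $\pm(\lambda-q)u^2$ then cancel on $I$. In both cases, with $D^2=\int_Jx^\alpha u'^2dx$, identity \eqref{rellich} gives
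\[
B_J^\lambda(u,v)\ge(1-\alpha)D^2+\ell x_+^\alpha u'(x_+)^2-\lambda u(x_+)^2 .
\]
Since $\alpha<1$, we have $\|u\|_{L^\infty(J)}+\|v\|_{L^2(J)}\le C(|u(x_+)|+D)$. Also $|v(x_+)|\le|u(x_+)|+2\ell|u'(x_+)|$. Young's inequality yields $D\le\lambda^CX$, hence $\|u\|_{L^\infty(J)}\le\lambda^CX$.

\smallskip\noindent\textbf{Case $\mu\ge0$.}
Here $q\le0$ and $q'\ge0$. On $I$, write
\[
u=u(x_+)\,x/x_++(x-x_+)w',\qquad w(x_-)=0 .
\]
The polynomial $w$, extended by zero, is an admissible test function, and $w'(0)=0$ if $x_-=0$. By concavity, $x^\alpha+\alpha(x_+-x)x^{\alpha-1}\ge x_+^\alpha$. So \eqref{rellich} with $y=x_+$ gives
\[
x_+^\alpha\|w'\|^2_{L^2(I)}+\ell x_-^\alpha w'(x_-)^2\le2\Big(Fw(x_+)+\int_Ifw\,dx-\frac{u(x_+)}{x_+}B_I^\lambda(x,w)\Big).
\]
As $|w(x)|\le\sqrt x\,\|w'\|_{L^2(I)}$, the right side is at most $\lambda^CX\|w'\|_{L^2(I)}$. Therefore
\begin{equation}\label{lastcell}
\|u\|_{L^2(I)}+x_-^{\alpha/2}|u(x_-)|\le\lambda^CX .
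\end{equation}
This finishes the proof if $J=I$.

Otherwise $J=J_*$ and $0<x_-\le x_*$. Let $v=u-u(x_-)x/x_-$ on $[0,x_-]$, extended by zero. By scaling,
\[
\|v\|_V^2\ge\lambda_1x_-^{\alpha-2}\|v\|^2\ge4\lambda\|v\|^2 .
\]
By \eqref{ground} and the Cauchy--Schwarz inequality, $|B_J^\lambda(x/x_-,v)|\le Cx_-^{(\alpha-1)/2}\|v\|_V$. Testing with $v$, we get $\|v\|_V\le C(\|f\|+x_-^{(\alpha-1)/2}|u(x_-)|)$. Hence $\|u\|_{L^2(0,x_-)}\le C(\|f\|+x_-^{1/2}|u(x_-)|)$, and we conclude by \eqref{lastcell}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{all}]
We work in the disc $|z-\lambda|\le R$, where $R=\lambda^{-C_1}$ and $C_1$ is large. Put $\omega=\sqrt\lambda$.

\smallskip\noindent\textbf{Step 1: transfer matrices.}
Let $i>i_*$. Given $(u(x_i),F)$, we look for $u\in S(I_i)$ with $B_{I_i}^z(u,v)=Fv(x_i)$ whenever $v(x_{i-1})=0$. This is a square linear system. By Lemma \ref{cell} with $f=(z-\lambda)u$, it has a unique solution, which is holomorphic in $z$. Put $F_-=F-\int_{I_i}(q-z)u\,dx$, so that
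\[
B_{I_i}^z(u,v)=Fv(x_i)-F_-v(x_{i-1}),\qquad\forall v\in S(I_i).
\]
Let $\mathsf M_i(z)$ be the matrix sending $(\omega u(x_i),F)$ to $(\omega u(x_{i-1}),F_-)$. The symmetry of $B^z_{I_i}$ gives $\det\mathsf M_i=1$, and Lemma \ref{cell} gives $\|\mathsf M_i\|\le\lambda^C$. We use the $\ell^1$ norm on $\mathbb C^2$.

Put $\ell_i=\int_{I_i}x^{-\alpha}dx\ge|I_i|$, so that $\sum_i\ell_i\le1/(1-\alpha)$. At most $C\omega$ cells satisfy $\omega\ell_i>1/10$. On any other cell, we test with $v=\overline{u-u(x_{i-1})}$. Since $|q-z|\le3\lambda$ and $(\operatorname{osc}u)^2\le\ell_i\int_{I_i}x^\alpha|u'|^2dx$, we obtain
\[
\operatorname{osc}_{I_i}u\le\ell_i|F|+3\lambda\ell_i^2\|u\|_{L^\infty(I_i)} .
\]
It follows that $\omega\|u\|_{L^\infty(I_i)}\le2(\omega|u(x_i)|+|F|)$, and then that $\|\mathsf M_i\|\le1+8\omega\ell_i$. Hence every product of consecutive matrices $\mathsf M_i(z)$ has norm at most $\mathcal E$. So has its inverse, since the determinant is $1$.

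Let $u^+(z)$ be the solution on $[x_{i_*},1]$ with value $0$ and flux $1$ at $x=1$. Let $Y^+(z)$ be the pair formed by its value and flux at $x_{i_*}$; if $i_*=N$, this is $(0,1)$. We have shown that $\|u^+\|\le\mathcal E$, and that the value--flux pair of $u^+$ at each knot has size between $\mathcal E^{-1}$ and $\mathcal E$.

\smallskip\noindent\textbf{Step 2: the solution near the singular point.}
We seek $u^-(z)\in S(J_*)$ such that
\[
B^z_{J_*}(u^-,v)=\big(1+\mathrm i\,u^-(x_{i_*})\big)v(x_{i_*}),\qquad\forall v\in S(J_*).
\]
Taking $v=\overline{u^-}$ and imaginary parts gives $|u^-(x_{i_*})|\le1+\sqrt R\,\|u^-\|$. With Lemma \ref{cell} and $C_1$ large, we get $\|u^-\|+|u^-(x_{i_*})|\le\lambda^C$. The same argument shows that the homogeneous problem has only the zero solution. So $u^-(z)$ exists and is holomorphic. Its value--flux pair $Y^-(z)=(u^-(x_{i_*}),\,1+\mathrm i\,u^-(x_{i_*}))$ satisfies $1\le|Y^-|\le\lambda^C$.

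\smallskip\noindent\textbf{Step 3: Jensen's formula.}
Put $\Delta(z)=\det(Y^-(z),Y^+(z))$, so that $|\Delta|\le\mathcal E$ in the disc. Let $z$ be an eigenvalue in the disc, with eigenfunction $\Phi$. By uniqueness, there are scalars $c_\pm$ such that
\[
\Phi=c_-u^-\ \text{on }J_*,\qquad\Phi=c_+u^+\ \text{on }[x_{i_*},1],\qquad c_-Y^-=c_+Y^+,
\]
where $c_+=F_N$. Since $Y^\pm\ne0$, both $c_\pm$ are nonzero. Thus $z$ is simple and $\Delta(z)=0$.

Now take $z=\lambda$ and $\Phi=\Phi_k^S$. The ratio $|c_-/c_+|$ lies between $\mathcal E^{-1}$ and $\mathcal E$, and $\|\Phi\|=1$. Hence $|c_+|\ge\mathcal E^{-1}$, which by Step 1 gives the second estimate in \eqref{alleq}. On the other hand $c_+=B^\lambda_{[0,1]}(\Phi,x)$, so $|c_+|\le C\lambda$ by \eqref{ground}. Thus $|c_-c_+|\le\mathcal E$.

Test the equation of $u^\pm(z)$ with $u^\pm(\lambda)$ and conversely, subtract, and let $z\to\lambda$. This gives, at $z=\lambda$,
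\[
\det(\partial_zY^-,Y^-)=\int_{J_*}(u^-)^2dx,\qquad\det(Y^+,\partial_zY^+)=\int_{x_{i_*}}^1(u^+)^2dx .
\]
Therefore $\Delta'(\lambda)=\|\Phi\|^2/(c_-c_+)$, and $|\Delta'(\lambda)|\ge\mathcal E^{-1}$. Jensen's formula for $\Delta(z)/(z-\lambda)$ yields
\[
\prod_{0<|\lambda_j^S-\lambda|<R}\frac{|\lambda_j^S-\lambda|}R\ge\mathcal E^{-1}.
\]
Since $\lambda_j^S\ge cj^2$, at most $C\omega$ eigenvalues lie within distance $1$ of $\lambda$. As $R^{C\omega}\ge\mathcal E^{-1}$, the first estimate in \eqref{alleq} follows.
\end{proof}

\subsection{Proof of Theorem \ref{main2}}
By duality, $\mathcal K_S(T,b)$ is the best constant in
\[
\|e^{-TA_S}w\|\le\mathcal K\,\|(e^{-tA_S}w)(b)\|_{L^2(0,T)},\qquad w\in S.
\]
The choice $w=\Phi_k^S$ gives the lower bound, because $2\lambda_k^S>1$. By Proposition \ref{all}, the whole spectrum satisfies \eqref{gap} with $C_0=C_0(\alpha,\mu)$. For $w=\sum_kw_k\Phi_k^S$, Lemma \ref{biorth} applied with $\varepsilon/4$ gives
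\[
|w_k\Phi_k^S(b)|\le Ce^{\varepsilon\lambda_k^S/2}\,\|(e^{-tA_S}w)(b)\|_{L^2(0,T)} .
\]
We may assume that no $\Phi_k^S(b)$ vanishes. We multiply by $e^{-\lambda_k^ST}/|\Phi_k^S(b)|$ and sum over $k$, using $\sum_ke^{-\varepsilon\lambda_k^S/2}\le\sum_ke^{-\varepsilon\lambda_k/2}<\infty$. This gives the upper bound. \qed

\subsection{Proof of Theorem \ref{main3}}
Let $\mathcal B$ be the union of $\mathcal P$, of $\{T_0>0\}$ and, in the critical case, of $\{T^\sharp>0\}$. For finite $s$, Section \ref{PAC} shows that $\{T_s>0\}=\mathcal B$. The assertions for finite $s$ and the last assertion then follow from Proposition \ref{dimension} and Theorem \ref{main1}, since $T_\infty\ge T_s$. It remains to show, for $r=0$, that $T_\infty(b)=0$ outside the union of $\mathcal B$ and a set of dimension zero.

\smallskip\noindent\textbf{High modes.}
Fix $\varepsilon>0$ and $0<\varrho\le\varepsilon/4$. Let $\mathcal N_{\varepsilon,\varrho}$ be the set of $b$ such that, for infinitely many $n$, some $k$ satisfies
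\begin{equation}\label{bad}
\log n\le\varrho\lambda_k^n\quad\text{and}\quad|\Phi_k^n(b)|\le e^{-\varepsilon\lambda_k^n}.
\end{equation}
Fix $b_0>0$, let $\lambda=\lambda_k^n\ge\varrho^{-1}\log n$, and let $I_i$ be a cell meeting $[b_0,1]$. For large $n$ we have $x_i>x_*$. Formula \eqref{flux} with $v=n(x-x_{i-1})$, and Markov's inequality, give $|F_i|\le C(n+\lambda)\max_{I_i}|\Phi_k^n|$. Since $n\le e^{\varepsilon\lambda/4}$, Proposition \ref{all} shows that
\[
\max_{I_i}|\Phi_k^n|\ge e^{-\varepsilon\lambda/2}\qquad\text{for large }n.
\]
Remez's inequality states that $\max_I|P|\le(4|I|/|E|)^p\sup_E|P|$ when $E\subset I$ and $\deg P\le p$. So the subset of $I_i$ where $|\Phi_k^n|\le e^{-\varepsilon\lambda}$ consists of at most $p+1$ intervals, each of length at most
\[
4e^{-\varepsilon\lambda/(2p)}\le4n^{-\varepsilon/(2p\varrho)} .
\]
For each $n$ there are at most $pn^2$ pairs $(i,k)$. The series $\sum_nn^{2-d\varepsilon/(2p\varrho)}$ converges when $d>6p\varrho/\varepsilon$. As $b_0$ is arbitrary, $\dim_H\mathcal N_{\varepsilon,\varrho}\le6p\varrho/\varepsilon$. Therefore the set
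\[
\mathcal N=\bigcup_{1/\varepsilon\in\mathbb N}\ \bigcap_{0<\varrho\le\varepsilon/4}\mathcal N_{\varepsilon,\varrho}
\]
has dimension zero.

\smallskip\noindent\textbf{Low modes.}
Let $b\notin\mathcal B\cup\mathcal N$ and $1/\varepsilon\in\mathbb N$. Choose $\varrho$ such that \eqref{bad} never occurs for large $n$. Consider a mode with $\varrho\lambda_k^n<\log n$; then $k\le\log n$ if $n$ is large. Since $b\notin\mathcal B$, we have $\overline T_s=0$ for every $s$. So Lemma \ref{star} applies with $T'=\varepsilon$ and $s=2\varepsilon/\varrho$. As $n^{-s}\le n^{-s/2}e^{-\varepsilon\lambda_k^n}$, the term $n^{-s}$ in \eqref{stareq} is absorbed by the left side for large $n$.

Thus $|\Phi_k^n(b)|\ge ce^{-\varepsilon\lambda_k^n}$ for all large $n$ and all $k$. By Theorem \ref{main2}, $\mathcal K_{S_n}(2\varepsilon,b)$ is bounded for large $n$. Hence $T_\infty(b)=0$. \qed

\appendix
\section{Proof of Lemma \ref{green}}\label{appA}
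Let $E_n$ be the orthogonal projection of $V$ onto the orthogonal complement of $S_n$, so that $\|E_nf\|_V=\dist_V(f,S_n)$. The function $G_n(\cdot,y)$ is the projection of $G_y$ onto $S_n$. Therefore
\begin{equation}\label{diff}
G(x,y)-G_n(x,y)=a(E_nG_x,E_nG_y).
\end{equation}

\smallskip\noindent\textbf{Step 1: local approximation.}
Let $Q_n$ be a local B-spline quasi-interpolant which reproduces splines, is uniformly bounded in $L^\infty$ and preserves the values at $0$ and $1$ (see \cite{dB}). By the inverse inequality, on each cell $I$,
\begin{equation}\label{quasi}
\|(f-Q_nf)'\|_{L^2(I)}\le C\inf_v\|(f-v)'\|_{L^2(\tilde I)} .
\end{equation}
Here $\tilde I$ is the set of points of $[0,1]$ within distance $p/n$ of $I$, and $v$ runs over the splines without boundary conditions.

Let $0<\tau\le1$. If $f\in H_0^1(0,1)$ is supported in $[\tau/4,4\tau]$, then $\|f\|_V\le C\tau^{\alpha/2}\|f'\|$. Now let $f$ be supported in $[\tau/2,2\tau]$. Taking $v$ affine in \eqref{quasi}, we get
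\begin{align}
\Var_{(0,1)}f'\le K/\tau&\ \Longrightarrow\ \|E_nf\|_V\le CK\tau^{(\alpha-1)/2}\min\{1,(n\tau)^{-1/2}\},\label{ap1}\\
\|f''\|_{L^\infty}\le K/\tau^2&\ \Longrightarrow\ \|E_nf\|_V\le CK\tau^{(\alpha-1)/2}(n\tau)^{-1}.\label{ap2}
\end{align}
The approximant is $Q_nf$ when $n\tau$ exceeds a large constant, and $0$ otherwise. We apply these bounds to the pieces of a function in a smooth dyadic partition of unity, indexed by $\tau=1,\frac12,\frac14,\dots$

\smallskip\noindent\textbf{Step 2: the case $\mu<\mu(\alpha)$.}
Here $s_0=\min\{1,\beta\}$. The piece of $G_y$ at scale $\tau$ satisfies the hypothesis of \eqref{ap1} with $K=C(\tau y)^{(1-\alpha)/2}\min\{\tau/y,y/\tau\}^{\beta/2}$. For $s<s_0$ this gives
\[
\|E_nG_y\|_V\le Cy^{\frac{1-\alpha}2}\sum_\tau\min\Big\{\frac\tau y,\frac y\tau\Big\}^{\beta/2}(n\tau)^{-s/2}\le Cy^{\frac{1-\alpha}2}(ny)^{-s/2}\le Cn^{-s/2}y^{-\alpha/2}.
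\]
Since $y^{-\alpha/2}\in L^2(0,1)$, both estimates in \eqref{Rn} follow from \eqref{diff}, with $\gamma_n=0$.

\smallskip\noindent\textbf{Step 3: the rank one term.}
From now on $\mu=\mu(\alpha)$. Fix $\psi=x^\sigma\chi\in V$, where $\chi$ is smooth, equals $1$ on $[0,1/4]$ and vanishes on $[1/2,1]$. Put
\[
e_n=E_n\psi=\psi-w_n\quad(w_n\in S_n),\qquad\gamma_n=\|e_n\|_V^2,\qquad d_n=e_n-\gamma_ng,\qquad H_y=G_y-g(y)\psi .
\]
Both $e_n$ and $w_n$ are bounded in $V$, and $d_n(y)=a(e_n,H_y)$. By \eqref{diff},
\begin{equation}\label{Rformula}
-R_n(x,y)=g(x)d_n(y)+d_n(x)g(y)+a(E_nH_x,E_nH_y).
\end{equation}
The function $H_y$ vanishes on $[0,y/4]$. Its dyadic pieces satisfy the hypothesis of \eqref{ap1} with $K=C(\tau y)^\sigma\log(e/y)$. Summing over $\tau\ge y/8$, we obtain
\begin{equation}\label{Hy}
|d_n(y)|+\|E_nH_y\|_V\le Cy^\sigma(ny)^{-1/2}\log(e/y).
\end{equation}
If $ny$ exceeds a large constant, the same bound holds for $\|H_y-Q_nH_y\|_V$. Since $\sigma-1/2=-\alpha/2$ and $g$ is bounded, the first estimate in \eqref{Rn} follows. By \eqref{Rformula} and \eqref{Hy}, the second one will follow from
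\begin{equation}\label{dn}
|d_n(y)|\le Cy^\sigma(ny)^{-1}\log^2(e/y).
\end{equation}

\smallskip\noindent\textbf{Step 4: proof of \eqref{dn}.}
We use a local energy estimate in the manner of Nitsche and Schatz \cite{NS}. By \eqref{Hy}, we may assume that $ny$ is large. Let $\tau=y/8$ and let $\zeta(x)=\zeta_1(x/\tau)$ be a smooth function which vanishes on $[0,\tau/2]$ and equals $1$ on $[\tau,1]$. By \eqref{ground}, $a(g,v)=0$ for every $v\in V$ vanishing near $0$. Hence
\begin{equation}\label{cacc}
\|\zeta d_n\|_V^2=a(e_n,\zeta^2d_n)+\int_0^1x\,\zeta'^2(x^{-\sigma}d_n)^2dx
\le C\|E_n(\zeta^2d_n)\|_V+\frac{C\log^2(e/\tau)}{n\tau},
\end{equation}
where we used \eqref{Hy}.

Write $\zeta^2d_n=\zeta^2(\psi-\gamma_ng)-\zeta^2w_n$. By \eqref{ap2}, the first term is within $C(n\tau)^{-1}\log(e/\tau)$ of $S_n$. For the second, $\zeta^2w_n-Q_n(\zeta^2w_n)$ is supported in $[\tau/4,2\tau]$. Near a cell $I$, with $x_I\in I$, we decompose
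\[
\zeta^2w_n=\zeta(x_I)^2w_n+w_n(x_I)\big(\zeta^2-\zeta(x_I)^2\big)+\big(\zeta^2-\zeta(x_I)^2\big)\big(w_n-w_n(x_I)\big).
\]
The first summand is a spline. The second has second derivative at most $C\tau^{-2}|w_n(x_I)|$. The derivative of the third has norm at most $C(n\tau)^{-1}\|w_n'\|_{L^2(\tilde I)}$ in $L^2(\tilde I)$. So \eqref{quasi} gives
\[
\|E_n(\zeta^2w_n)\|_V\le\frac{C\tau^{\alpha/2}}{n\tau}\Big(\|w_n'\|_{L^2(\tau/8,4\tau)}+\tau^{-1/2}\|w_n\|_{L^\infty(\tau/8,4\tau)}\Big)\le\frac{C\log(e/\tau)}{n\tau}.
\]
The last inequality follows from \eqref{ground}, \eqref{sup} and $\|w_n\|_V\le C$.

Thus \eqref{cacc} yields $\|\zeta d_n\|_V\le C(ny)^{-1/2}\log(e/y)$. Since $H_y-Q_nH_y$ vanishes on $[0,\tau]$,
\[
d_n(y)=a(e_n,H_y-Q_nH_y)=a(\zeta d_n,H_y-Q_nH_y),
\]
and \eqref{dn} follows from the Cauchy--Schwarz inequality.

\smallskip\noindent\textbf{Step 5: proof of \eqref{gamma}.}
Since $g(y)\psi=G_y-H_y$, estimate \eqref{Hy} gives
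\[
\sqrt{\gamma_n}\le(\log(1/y))^{-1/2}+C(ny)^{-1/2},\qquad y\le1/2.
\]
The choice $y=n^{-1}\log^2n$ shows that $\limsup\gamma_n\log n\le1$.

On $[0,1/n]$ we have $x^{-\sigma}e_n=1-x^{-\sigma}w_n$, and $x^{-\sigma}w_n$ lies in the span of $x^{1-\sigma},\dots,x^{p-\sigma}$. This space is invariant under dilations and contains no nonzero constant. Hence
\[
|n^\sigma w_n(1/n)|^2\le C\int_0^{1/n}x\,|(x^{-\sigma}w_n)'|^2dx\le C\gamma_n .
\]
By \eqref{sup}, $|n^\sigma e_n(1/n)|^2\le\gamma_n\log n$. So $1\le(C+\sqrt{\log n})\sqrt{\gamma_n}$, and $\gamma_n\log n\to1$.

Finally let $t=n/(n+1)$ and $f^t(x)=t^{-\sigma}f(tx)$. Then $w_{n+1}^t$ is a spline with breakpoints $i/n$. By \eqref{dn}, its value at $1$ is
\[
c_n=-t^{-\sigma}\big(\gamma_{n+1}g(t)+d_{n+1}(t)\big)=O(1/n).
\]
The function $w^t_{n+1}-c_nx$ belongs to $S_n$, and
\[
\psi-(w_{n+1}^t-c_nx)=e_{n+1}^t+(\psi-\psi^t)+c_nx .
\]
In the seminorm defined by \eqref{ground}, the first term is at most $\sqrt{\gamma_{n+1}}$ by scale invariance, and the other two are $O(1/n)$. Thus $\sqrt{\gamma_n}\le\sqrt{\gamma_{n+1}}+C/n$, which completes the proof. \qed

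\section{Proof of Lemma \ref{biorth}}\label{appB}
The construction is that of the moment method \cite{FR}, with a Gevrey cut-off as in \cite{MRR}. Let
\[
P(z)=\prod_{j\ne k}(1-z/\Lambda_j)=\sum_lP_lz^l.
\]
Since $\Lambda_j\ge cj^2$, comparison with $\prod_j(1+z/j^2)=\sinh(\pi\sqrt z)/(\pi\sqrt z)$ gives $|P_l|\le C^l/(2l)!$.

Choose $\chi\ge0$ supported in $(\varepsilon/2,\varepsilon)$, with integral $1$ and $\|\chi^{(l)}\|_\infty\le C^{l+1}(l!)^{3/2}$. Then $P(\partial_t)\chi$ is bounded by a constant depending only on $\alpha,\mu,\varepsilon$. Integration by parts gives
\[
\Big|\int f\,P(\partial_t)\chi\,dt\Big|=|f_kP(\Lambda_k)|\int\chi\,e^{-\Lambda_kt}dt\ge|f_kP(\Lambda_k)|\,e^{-\varepsilon\Lambda_k}.
\]

It remains to bound $|P(\Lambda_k)|$ from below. There are at most $C\sqrt{\Lambda_k}$ indices with $\Lambda_j\le2\Lambda_k$, and each contributes a factor at least $\min\{1,|\Lambda_j-\Lambda_k|\}/(2\Lambda_k)$. The product of the other factors is at least
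\[
\exp\Big(-2\sum_j\min\{1/2,\Lambda_k/\lambda_j\}\Big)\ge e^{-C\sqrt{\Lambda_k}}.
\]
By \eqref{gap}, $|P(\Lambda_k)|\ge\exp(-C\sqrt{\Lambda_k}\log\Lambda_k)\ge ce^{-\varepsilon\Lambda_k}$. \qed

\section{Additional result on the minimal times $T_0$ and $T^\sharp$}\label{appC}
We use the mass transference principle of Beresnevich and Velani \cite{BV} in the following form. Let $0<d<1$, and let $B_i$ be intervals with radii $r_i\to0$. Suppose that almost every point of $(0,1)$ lies in infinitely many of the concentric intervals of radii $r_i^d$. Then the points of $(0,1)$ lying in infinitely many $B_i$ form a set of Hausdorff dimension at least $d$.

\begin{proposition}\label{dimension}
Under \eqref{WD}, the set $\mathcal P\cup\{T_0>0\}$ has Hausdorff dimension $0$. If $\mu=\mu(\alpha)$, the sets $\{b\notin\mathcal P:T^\sharp(b)>0\}$ and $\{b\notin\mathcal P:T_0(b)=0,\ T^\sharp(b)=+\infty\}$ both have dimension $2/3$.
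\end{proposition}

\begin{proof}
The map $b\mapsto\theta=b^\kappa$ preserves dimension, and $\mathcal P$ is countable. For $\tau>2$, let $W_\tau$ be the set of $\theta$ such that $|\theta-j_l/j_k|\le k^{-\tau}$ for infinitely many pairs $l\le k$. Since $\sum_kk^{1-\tau d}<\infty$ for $d>2/\tau$, we have $\dim_HW_\tau\le2/\tau$.

If $T_0(b)>0$, then \eqref{phase} and \eqref{xi} show that $\theta\in W_\tau$ for every $\tau$. If $T^\sharp(b)>0$, then $\eta_k\le Ck^{-2}$ infinitely often, so $\theta\in W_\tau$ for every $\tau<3$. This proves the upper bounds.

Let $\mu=\mu(\alpha)$, so that $j_k=\pi(k-1/4)+O(1/k)$ by McMahon's expansion \cite[\S15.53]{Watson}. For irrational $\theta$ and real $y$, the inequality $|k\theta-l-y|<3/k$ has integer solutions with $k$ arbitrarily large \cite[Theorem 440]{HW}. Take $y=(\theta-1)/4$. Then every irrational $\theta\in(0,1)$ satisfies
\[
|\theta-j_l/j_k|\le C_\theta k^{-2}\qquad\text{for infinitely many pairs }1\le l<k .
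\]
Fix $\tau>3$ and $d<2/\tau$. The mass transference principle applies to the intervals $(j_l/j_k,\ j_l/j_k+2k^{-\tau})$. If $\theta$ lies in infinitely many of them and $b\notin\mathcal P$, then $\lambda_k\eta_k\le Ck^{3-\tau}$ infinitely often, so $T^\sharp(b)=+\infty$. Letting $d\to2/\tau$ and $\tau\to3$, we get $\dim_H\{T^\sharp=+\infty\}\ge2/3$. Removing the set $\{T_0>0\}$, which has dimension $0$, does not change this bound.
\end{proof}

\end{document}
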